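\documentclass[orivec]{llncs}

\usepackage{amsmath, amssymb}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\val}[1]{[\![ #1 ]\!]}
\newcommand{\dia}[1]{\langle #1 \rangle}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\HG}{\mathsf{H}_{G}}
\newcommand{\SG}{\mathsf{SPDL}_{G}}
\newcommand{\src}{\mathsf{s}}
\newcommand{\snk}{\mathsf{t}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\phi}{\varphi}

\title{Hidden States for Commuting Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Bjorndahl \cite{Bj18} showed that every serial model of propositional dynamic logic can be realized by open maps on a topological space, so that its nondeterminism becomes ignorance of a hidden state. We ask whether programs that commute can be realized by maps that commute. Let a finite graph $G$ specify which pairs of programs commute. We prove that all finite serial frames obeying $G$ have such a realization if and only if $G$ is a forest, and that in this case the evident commutation axioms are complete. If $G$ contains a cycle, it is undecidable which finite frames can be realized, and the logic of the commuting open maps has no axiomatization in finitely many variables and none of bounded modal depth. Nevertheless, this logic is decidable for every $G$. The logical results concern the language whose only program operation is sequencing. Finally, all serial frames obeying $G$, finite or infinite, can be realized if and only if no vertex of $G$ has two neighbours.
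\end{abstract}

\section{Introduction} \label{sec:int}

The \emph{epistemic interpretation of nondeterminism}, due to Bjorndahl \cite{Bj18}, is a semantics for propositional dynamic logic (PDL) in which every program denotes a function. The states carry a topology of possible observations, as in dynamic topological logic \cite{KM05}, and an outcome counts as possible when no observation excludes it beforehand. The main support for this interpretation is a model transformation: every serial relational model arises from functions acting on a space of hidden states. These functions can be taken to be open, which secures the usual law for sequencing.

What happens when some of the programs are \emph{independent}? If the order in which $a$ and $b$ are run makes no difference, then $a;b$ and $b;a$ are two descriptions of one process, and one would like them to act alike on the hidden state. The transformation of \cite{Bj18} does not arrange this. We determine when it can be arranged.

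The answer depends on the finite graph $G$ whose edges join the independent programs. Every finite serial frame whose relations commute along $G$ can be realized by open maps that commute along $G$ \emph{exactly when $G$ is a forest}. For forests, the commutation axioms are moreover complete for PDL with sequencing. Any cycle produces further laws, which hold whenever there are hidden states and can fail otherwise. These laws form a decidable set, but they cannot be axiomatized with a bounded number of variables or with bounded modal depth, and no algorithm can tell whether a given finite frame obeys them all.

Three lines of earlier work are close to ours. The first is dilation theory. Two commuting contractions on a Hilbert space dilate to commuting unitaries \cite{An63}, three need not \cite{Pa70}, and Op\v{e}la \cite{Op06} proved that contractions commuting along a graph always dilate precisely when the graph is acyclic (see \cite{Ve14} for completely positive maps). We borrow his induction on leaves and the two-layer shape of the Parrott--Op\v{e}la counterexample. His theorem does not transfer to relations, however: its literal analogue for arbitrary frames fails already for a path on three vertices (Theorem \ref{thm:all}). The second is Abramsky's relational account of hidden variables \cite{Ab13}. It treats a single round of measurements, where the existence of local hidden variables is a problem in NP. Our programs can be run repeatedly, and this is the source of undecidability. The third is many-dimensional modal logic. Hirsch, Hodkinson and Kurucz \cite{HHK02} showed that the logics between $\mathsf{K}^{3}$ and $\mathsf{S5}^{3}$ are not finitely axiomatizable and have undecidable classes of finite frames. Those logics are themselves undecidable and involve three pairwise commuting modalities. Ours are decidable, and the same phenomena occur even when $G$ has no triangle.

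Section \ref{sec:rev} recalls the two semantics and motivates the commutation requirement. Section \ref{sec:rea} defines realizations and exhibits an obstruction on every cycle. Section \ref{sec:for} constructs realizations over forests and settles the case of infinite frames. Section \ref{sec:dec} contains the results on decidability and axiomatization, ending with the full dichotomy (Theorem \ref{thm:main}). Section \ref{sec:fut} lists some open questions. The longer proofs are in Appendix \ref{app:prf}.

\section{Review and Motivation} \label{sec:rev}

Let $A$ be a finite, nonempty set of \emph{atomic programs}. A \emph{program} is a nonempty word over $A$, with concatenation standing for sequencing. Formulas are given by
$$\phi ::= p \, | \, \lnot \phi \, | \, \phi \land \psi \, | \, \dia{\pi} \phi,$$
where $p$ ranges over a countably infinite set of variables and $\pi$ over programs. As usual, $[\pi]$ is $\lnot\dia{\pi}\lnot$. In computing the \emph{depth} of a formula, $\dia{\pi}$ counts as $|\pi|$ nested modalities.

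In the relational semantics, each $a \in A$ denotes a relation $R_{a}$ on a set $X$. We compose relations from left to right and put $R_{\pi\rho} = R_{\pi}R_{\rho}$. Writing $R^{-1}(S)$ for the set of states with an $R$-successor in $S$, the modal clause is
$$\val{\dia{\pi}\phi} = R_{\pi}^{-1}(\val{\phi}).$$
In the epistemic semantics, each $a \in A$ denotes a total function $f_{a}$, not necessarily continuous, on a topological space $Y$. We put $f_{\pi\rho} = f_{\rho} \circ f_{\pi}$ and
$$\val{\dia{\pi}\phi} = \cl(f_{\pi}^{-1}(\val{\phi})).$$
A function $f$ is \defin{open} if it sends open sets to open sets. In that case $f^{-1}(\cl(B)) \subseteq \cl(f^{-1}(B))$ for every $B$, and hence
\begin{equation} \label{eq:open}
\cl(f^{-1}(\cl(B))) = \cl(f^{-1}(B)).
\end{equation}
So open maps validate the scheme
$$\textrm{(Seq)} \qquad \dia{\pi\rho}\phi \leftrightarrow \dia{\pi}\dia{\rho}\phi.$$
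Let $\mathsf{SPDL}_{0}$ be the least normal modal logic containing $[\pi]\phi \to \dia{\pi}\phi$ for all $\pi$. Then $\mathsf{SPDL}_{0} + \textrm{(Seq)}$ is sound and complete for open maps \cite{Bj18}. The hidden states in the completeness proof are \emph{networks}: tables that list, for every sequence of programs, the relational state that will result from running it.

Now suppose that $a$ and $b$ toss coins in two different rooms, and that a relational state records the faces showing. Then $R_{a}R_{b} = R_{b}R_{a}$. A network, however, may say that the first coin lands heads if it is tossed first and tails if it is tossed second. Such a hidden state explains the coins by positing an interaction between the rooms. In this example the defect is easy to repair: give each coin its own stream of future results. The two functions then commute. Our question is whether a repair is always available.\footnote{We take independence to mean commutation and nothing more. In particular, we do not assume that states split into local components.}

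\section{Independence and Realization} \label{sec:rea}

\subsection{Frames and Spaces}

Fix a simple graph $G$ with vertex set $A$, and write $a \sim b$ when $a$ and $b$ are adjacent. Three machines with one command each give a triangle; two machines with two commands each give a cycle of length four.

A \defin{$G$-frame} is a nonempty set $X$ with serial relations $(R_{a})_{a \in A}$ such that $R_{a}R_{b} = R_{b}R_{a}$ whenever $a \sim b$. A \defin{$G$-space} is a topological space $Y$ with open maps $(f_{a})_{a \in A}$ such that $f_{a} \circ f_{b} = f_{b} \circ f_{a}$ whenever $a \sim b$.

Let $\SG$ be $\mathsf{SPDL}_{0} + \textrm{(Seq)}$ together with
$$\textrm{(Com)} \qquad \dia{a}\dia{b}\phi \leftrightarrow \dia{b}\dia{a}\phi \qquad (a \sim b).$$
These are Sahlqvist axioms, so the canonical frame of $\SG$ is a $G$-frame and $\SG$ is the logic of all $G$-frames \cite{BRV01}. Let $\HG$ be the set of formulas valid in all $G$-spaces. It contains $\SG$ and is closed under modus ponens, necessitation and substitution. A set $\Gamma$ \defin{axiomatizes} $\HG$ if $\HG$ is the closure of $\SG \cup \Gamma$ under these three rules.

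A \defin{realization} of a $G$-frame $F = (X,(R_{a})_{a \in A})$ is a $G$-space $Y$ with a surjection $h: Y \to X$ such that, for all $a \in A$ and $S \subseteq X$,
\begin{equation} \label{eq:real}
\cl(f_{a}^{-1}(h^{-1}(S))) = h^{-1}(R_{a}^{-1}(S)).
\end{equation}
Thus $h(y)$ is the visible part of the hidden state $y$, and the two semantics agree on what may happen next. When the topology of $Y$ is generated by a partition, (\ref{eq:real}) amounts to
\begin{equation} \label{eq:cell}
h(f_{a}(U)) = R_{a}(h(y)) \quad \textrm{whenever $U$ is the cell containing $y$.}
\end{equation}

\begin{lemma} \label{lem:real}
Let $h: Y \to X$ be a realization of $F$.
\begin{enumerate}
\item[(a)] Equation (\ref{eq:real}) holds with any program in place of $a$.
\item[(b)] $h(y) \, R_{a} \, h(f_{a}(y))$ for all $y \in Y$ and $a \in A$.
\item[(c)] If a valuation on $F$ is pulled back along $h$, then $y$ and $h(y)$ satisfy the same formulas. In particular, $F$ validates $\HG$.
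\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (\ref{eq:open}) by induction on the length of the program. For (b), take $S = \{h(f_{a}(y))\}$ and note that $y$ belongs to the left side of (\ref{eq:real}). Part (c) follows from (a) by induction on formulas, and its last claim from the surjectivity of $h$. \qed
\end{proof}

\subsection{An Obstruction on Every Cycle} \label{sec:obs}

Suppose that $v_{0}, \ldots, v_{n-1}$ is a cycle in $G$, where $n \geq 3$, and put $v_{n} = v_{0}$. Consider the formula
$$\textrm{(Cyc)} \qquad \bigwedge_{i=1}^{n-1} [v_{i}]\big(\dia{v_{i-1}}q_{i} \to [v_{i+1}]q_{i+1}\big) \; \to \; [v_{0}]\big([v_{1}]q_{1} \to \dia{v_{n-1}}q_{n}\big).$$
A hidden state settles the results of all the programs at once, including those that are not run. This allows implications to be chained around the cycle, as in Hardy's argument against local hidden variables \cite{Ha93,Ab13}.

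\begin{lemma} \label{lem:cyc}
The formula \textup{(Cyc)} belongs to $\HG$.
\end{lemma}

\begin{proof}
A point satisfying the antecedent has an open neighbourhood $U$ such that $f_{v_{i}}(y) \models \dia{v_{i-1}}q_{i} \to [v_{i+1}]q_{i+1}$ for all $y \in U$ and $1 \leq i < n$. Let $y \in U$ with $f_{v_{0}}(y) \models [v_{1}]q_{1}$, and put
$$y_{i} = f_{v_{i}}(f_{v_{i-1}}(y)) = f_{v_{i-1}}(f_{v_{i}}(y)).$$
Then $y_{1} \models q_{1}$. If $y_{i} \models q_{i}$ and $i < n$, then $f_{v_{i}}(y)$ satisfies $\dia{v_{i-1}}q_{i}$, hence also $[v_{i+1}]q_{i+1}$, so $y_{i+1} \models q_{i+1}$. Therefore $y_{n} \models q_{n}$, which gives $f_{v_{0}}(y) \models \dia{v_{n-1}}q_{n}$. \qed
\end{proof}

Our finite counterexamples all have the same shape. Take disjoint, finite, nonempty sets $X_{1}$ and $X_{2}$, and relations $E_{1},E_{2},E_{3} \subseteq X_{1} \times X_{2}$, each with domain $X_{1}$ and range $X_{2}$. Add two new states $\src$ and $\snk$, and define
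$$Q_{i} = \big(\{\src\} \times (\{\src\} \cup X_{1})\big) \; \cup \; E_{i} \; \cup \; \big((X_{2} \cup \{\snk\}) \times \{\snk\}\big).$$
Interpret $v_{0}$ by $Q_{1}$, $v_{1}$ by $Q_{2}$, and every other atomic program by $Q_{3}$. We call the result a \defin{layered frame}. It waits at $\src$, draws a value in $X_{1}$, processes it once, and erases it. For all $i$ and $j$, the composite $Q_{i}Q_{j}$ relates $\src$ to every state except $\snk$, and relates every other state to $\snk$ alone. So a layered frame is a $G$-frame.

\begin{proposition} \label{pro:eight}
If $G$ contains a cycle, then \textup{(Cyc)} fails in a $G$-frame with eight states. This frame has no realization, and $\HG \neq \SG$.
\end{proposition}

\begin{proof}
Let $X_{1} = \{1,2,3\}$ and $X_{2} = \{1',2',3'\}$, and let $\sigma$ and $\tau$ be distinct transpositions of $X_{1}$. Let $E_{1}$, $E_{2}$ and $E_{3}$ send $k$ to $\sigma(k)'$, $\tau(k)'$ and $k'$, respectively. Write $\sigma_{i}$ for the permutation applied by $v_{i}$. Put $k_{1} = 1$ and $k_{i+1} = \sigma_{i+1}\sigma_{i-1}^{-1}(k_{i})$ for $1 \leq i < n$, so that $k_{n} = \sigma\tau\sigma(1)$. Make $q_{i}$ true at $k_{i}'$ only. By the choice of the $k_{i}$, the antecedent of (Cyc) holds at $\src$. The successor $\tau(1)$ of $\src$ satisfies $[v_{1}]q_{1}$. It satisfies $\dia{v_{n-1}}q_{n}$ only if $\tau(1) = \sigma\tau\sigma(1)$, which is false because $(\tau\sigma)^{2}$ is a $3$-cycle. The remaining claims follow from Lemmas \ref{lem:real}(c) and \ref{lem:cyc}. \qed
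\end{proof}

\section{Forests and Model Transformation} \label{sec:for}

To make networks respect independence, we index them by executions taken up to reordering. The \emph{trace monoid} $M$ of $G$ consists of the words over $A$ modulo the equations $ab = ba$ for $a \sim b$; its identity is $\varepsilon$. A \defin{network} through a $G$-frame $F$ is a map $\alpha: M \to X$ such that $\alpha(w) R_{a} \alpha(wa)$ for all $w \in M$ and $a \in A$. Its \emph{root} is $\alpha(\varepsilon)$. Programs act on networks by $f_{a}(\alpha)(w) = \alpha(aw)$. When $G$ has no edges, these are the networks of \cite{Bj18}.

In general there may be too few networks. Call $F$ \defin{extendible} if the following two conditions hold.
\begin{enumerate}
\item[(E1)] Every state is the root of a network.
\item[(E2)] If $\beta$ is a network and $x R_{a} \beta(\varepsilon)$, then $\beta = f_{a}(\alpha)$ for some network $\alpha$ with root $x$.
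\end{enumerate}

\begin{lemma} \label{lem:ext}
Every extendible $G$-frame has a realization whose topology is generated by a partition.
\end{lemma}

\begin{proof}
Let $Y$ be the set of networks, let $h$ send a network to its root, and partition $Y$ into the sets $U_{x} = h^{-1}(x)$. These are nonempty by (E1). The maps $f_{a}$ and $f_{b}$ commute when $a \sim b$, since then $abw = baw$ in $M$. By (E2), $f_{a}(U_{x}) = \bigcup \{U_{z} : xR_{a}z\}$. This gives both openness and (\ref{eq:cell}). \qed
\end{proof}

Call a $G$-frame \defin{compact} if $X$ admits a compact Hausdorff topology in which every $R_{a}$ is a closed subset of $X \times X$.\footnote{This topology is only a tool for constructing networks. It is unrelated to the topology of observations.} Finite frames are compact.

\begin{theorem} \label{thm:forest}
If $G$ is a forest, then every compact $G$-frame has a realization whose topology is generated by a partition.
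\end{theorem}

The proof is in Appendix \ref{app:for}. Removing a leaf of $G$ cuts $M$ into a tree of copies of a smaller trace monoid, each joined to its parent along a single ray. A network can then be built one copy at a time.

\begin{corollary} \label{cor:comp}
If $G$ is a forest, then $\SG$ is sound and strongly complete with respect to $G$-spaces. In particular, $\HG = \SG$.
\end{corollary}

\begin{proof}
The canonical frame of $\SG$ is compact in its Stone topology. Indeed, if $(x,z) \notin R_{a}$, then $[a]\phi \in x$ and $\lnot\phi \in z$ for some $\phi$, and these two conditions define a neighbourhood of $(x,z)$ disjoint from $R_{a}$. Every consistent set is satisfied in the canonical model, and so in a $G$-space by Theorem \ref{thm:forest} and Lemma \ref{lem:real}(c). \qed
\end{proof}

Compactness cannot be dropped from Theorem \ref{thm:forest}. Without it the dividing line moves, as we show in Appendix \ref{app:all}.

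\begin{theorem} \label{thm:all}
All $G$-frames have realizations if and only if no vertex of $G$ has two neighbours. When some vertex does, there is a countable $G$-frame with no realization.
\end{theorem}

\section{Decidability and Axiomatization} \label{sec:dec}

\subsection{Finite Spaces and Finite Frames}

We begin with two facts that hold for every $G$. Both are proved in Appendix \ref{app:fin}.

\begin{theorem} \label{thm:fmp}
Every formula satisfiable in a $G$-space is satisfiable in a finite $G$-space whose size is bounded by a computable function of the formula and $|A|$. Hence $\HG$ is decidable.
\end{theorem}

\begin{proposition} \label{pro:frames}
A finite $G$-frame has a realization if and only if it validates $\HG$.
\end{proposition}

So whenever a finite frame has no realization, some formula certifies this, as (Cyc) does in Proposition \ref{pro:eight}. In particular, the finite $G$-frames without realizations are recursively enumerable.

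\subsection{Tilings} \label{sec:til}

Throughout this subsection $G$ contains a cycle, and layered frames are defined from it as in Section \ref{sec:obs}.

Let $e_{1},e_{2},e_{3}$ be the unit vectors of $\Z^{3}$. Given a layered frame $F$ with state set $X$, a \defin{pattern} on $B \subseteq \Z^{3}$ is a map $\gamma: B \to X$ such that $\gamma(u) \, Q_{i} \, \gamma(u+e_{i})$ whenever $u$ and $u + e_{i}$ are in $B$. Call $F$ \defin{full} if for every $i$ and every $(x,z) \in E_{i}$ there is a pattern $\gamma$ on $\Z^{3}$ with $\gamma(0) = x$ and $\gamma(e_{i}) = z$. For $r \geq 1$, call $F$ \defin{$r$-full} if the same holds with $\{-r, \ldots, r\}^{3}$ in place of $\Z^{3}$. Being $r$-full is decidable. By K\"{o}nig's lemma, $F$ is full if and only if it is $r$-full for every $r$.

A \emph{domino system} $D = (W,H,V)$ is a finite nonempty set with two binary relations. It \emph{tiles the plane} if there is a map $g: \Z^{2} \to W$ with $g(i,j) \, H \, g(i+1,j)$ and $g(i,j) \, V \, g(i,j+1)$ for all $i,j$. Berger \cite{Be66} proved that it is undecidable whether a given domino system tiles the plane. A \emph{subsystem} of $D$ is a domino system whose three components are contained in those of $D$. Call $D$ \emph{trim} if $H$ and $V$ each have domain and range $W$. For trim $D$, let $F_{D}$ be the layered frame with $X_{1} = W$, with $X_{2} = \{x' : x \in W\}$ a disjoint copy of $W$, and with
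$$E_{1} = \{(x,z') : xHz\}, \quad E_{2} = \{(x,z') : xVz\}, \quad E_{3} = \{(x,x') : x \in W\}.$$

The idea is that a single execution of $F_{D}$ reveals at most two tiles, whereas a hidden state must supply compatible tiles for all executions of a given length. The next two lemmas are proved in Appendix \ref{app:til}.\footnote{Passing to a subsystem all of whose pieces occur in a tiling is a device from Hirsch and Hodkinson's work on relation algebras \cite{HH01}.}

\begin{lemma} \label{lem:full}
Every full layered frame has a realization.
\end{lemma}

\begin{lemma} \label{lem:tile}
Let $D$ be a domino system.
\begin{enumerate}
\item[(a)] If $D$ tiles the plane, then $F_{D_{0}}$ is full for some trim subsystem $D_{0}$ of $D$.
\item[(b)] If $D$ is trim and $F_{D}$ has a realization, then $D$ tiles the plane.
\end{enumerate}
\end{lemma}

\begin{theorem} \label{thm:undec}
If $G$ contains a cycle, then it is undecidable whether a finite $G$-frame has a realization.
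\end{theorem}

\begin{proof}
By Lemmas \ref{lem:full} and \ref{lem:tile}, $D$ tiles the plane if and only if $F_{D_{0}}$ has a realization for one of the finitely many trim subsystems $D_{0}$ of $D$. \qed
\end{proof}

This rules out a finite axiomatization of $\HG$. It leaves room for an infinite one made of simple formulas, such as variants of (Cyc), which has depth two. We exclude two such possibilities.

\begin{theorem} \label{thm:nonax}
If $G$ contains a cycle, then $\HG$ is not axiomatized by any set of formulas of bounded depth, nor by any set of formulas in finitely many variables.
\end{theorem}

\begin{proof}
Suppose that $\Gamma$ axiomatizes $\HG$. By Proposition \ref{pro:frames}, a finite $G$-frame has a realization if and only if it validates $\Gamma$.

Assume first that all members of $\Gamma$ have depth at most $d$. Given a finite $G$-frame $F$, introduce for each state $x$ a variable $p_{x}$, true at $x$ only. If $F$ refutes a member of $\Gamma$ under some valuation, then this particular model refutes a substitution instance of it that has depth at most $d$ and uses only the variables $p_{x}$. So $F$ has a realization if and only if every member of $\HG$ of depth at most $d$ in these variables holds throughout the model. Up to equivalence in $\SG$ there are finitely many formulas of this depth in these variables, and we can compute representatives. By Theorem \ref{thm:fmp} we can decide which representatives lie in $\HG$. This contradicts Theorem \ref{thm:undec}.

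Assume next that $\Gamma$ uses only $k$ variables, and put $N = 2 + 2^{k} + 2^{k + 3 \cdot 2^{k}}$. Up to isomorphism there are finitely many layered frames with at most $N$ states. So we can choose $r$ such that each of them is full if it is $r$-full.

There is a trim system $D$ that does not tile the plane but for which $F_{D}$ is $r$-full. Otherwise, by Lemma \ref{lem:tile}(a), a domino system would tile the plane exactly when it had a trim subsystem with an $r$-full frame, and this is decidable. By Lemma \ref{lem:tile}(b), $F_{D}$ has no realization. We obtain a contradiction by showing that it validates $\Gamma$.

Fix a valuation of the $k$ variables on $F_{D}$. Identify two states of $X_{2}$ if they satisfy the same variables. Identify two states of $X_{1}$ if they satisfy the same variables and, for each $i$, their sets of $E_{i}$-successors meet the same classes. The quotient $\bar{F}$ is a layered frame with at most $N$ states, and the quotient map is a bounded morphism that respects the valuation. It sends patterns to patterns, and every edge of $\bar{F}$ is the image of an edge of $F_{D}$. So $\bar{F}$ is $r$-full, hence full, and it validates $\Gamma$ by Lemma \ref{lem:full}. Therefore $\Gamma$ holds throughout $F_{D}$ under the given valuation. \qed
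\end{proof}

The obstacle lies in the language of PDL, which cannot refer to the actual result of a program. The richer language of \cite{Bj18} has an interior modality $\Box$ and modalities $\bigcirc_{a}$ interpreted by $f_{a}^{-1}$. In that language the logic of $G$-spaces is finitely axiomatized for every $G$: take $\mathsf{S4}$ for $\Box$, make each $\bigcirc_{a}$ normal and self-dual, and add $\Box{\bigcirc_{a}}p \to {\bigcirc_{a}}\Box p$ and, for $a \sim b$, ${\bigcirc_{a}}{\bigcirc_{b}}p \leftrightarrow {\bigcirc_{b}}{\bigcirc_{a}}p$. These axioms are sound, and by Sahlqvist's theorem their canonical frame, with the topology of upward closed sets, is a $G$-space.

\subsection{The Dichotomy}

\begin{theorem} \label{thm:main}
For a finite graph $G$, the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ is a forest.
\item[(ii)] Every finite $G$-frame has a realization.
\item[(iii)] It is decidable whether a finite $G$-frame has a realization.
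\item[(iv)] $\HG = \SG$.
\item[(v)] $\HG$ is axiomatized by a set of formulas in finitely many variables.
\item[(vi)] $\HG$ is axiomatized by a set of formulas of bounded depth.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:forest} and Corollary \ref{cor:comp}, (i) implies (ii) and (iv). Trivially (ii) implies (iii), and (iv) implies (v) and (vi). By Theorems \ref{thm:undec} and \ref{thm:nonax}, each of (iii), (v) and (vi) implies (i). \qed
\end{proof}

\section{Future Work} \label{sec:fut}

In the language with sequencing, reading nondeterminism as ignorance of a state moved by commuting open maps adds no laws when the independence graph is a forest. When the graph has a cycle, the same reading is a substantive hypothesis about a system, and one that an eight-state system can violate.

Several questions are left open. Our bound in Theorem \ref{thm:fmp} is not elementary; what is the complexity of $\HG$? Is there a transparent infinite axiomatization when $G$ has a cycle? Which equations between programs, other than commutations, can always be lifted from finite relational frames to open maps? And how does the dichotomy change when programs may crash, or when union and iteration are added to the language?

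\appendix

\section{Proofs and Details} \label{app:prf}

\subsection{Networks over forests} \label{app:for}

We use some standard facts about traces \cite{DR95}. The monoid $M$ is cancellative. The letter occurrences in a trace carry a partial order, generated by placing each occurrence below all later occurrences of equal or non-adjacent letters. Factorizations $w = uv$ correspond to the downward closed sets of this order. In particular:
\begin{enumerate}
\item[(T)] $uv \in aM$ if and only if either $u \in aM$, or $v \in aM$ and every letter of $u$ is adjacent to $a$.
\end{enumerate}
The mirror image of (T) holds for $Ma$. By an \emph{$a$-edge} of $M$ we mean a pair $(w,wa)$; a map $\alpha$ \emph{respects} it if $\alpha(w) R_{a} \alpha(wa)$.

A \emph{$c$-path} in a frame is a finite or infinite sequence $x_{0} R_{c} x_{1} R_{c} \cdots$. Given $\ell \sim c$, two $c$-paths $(x_{k})$ and $(z_{k})$ of the same length form a \emph{ladder} if $x_{k} R_{\ell} z_{k}$ for all $k$.

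\begin{lemma} \label{lem:lad}
Let $F$ be a $G$-frame and $c \in A$. In (a) and (b), let $\ell \sim c$.
\begin{enumerate}
\item[(a)] If $(z_{k})$ is a $c$-path and $x R_{\ell} z_{0}$, there is a ladder $(x_{k}),(z_{k})$ with $x_{0} = x$.
\item[(b)] For every finite $c$-path $(x_{k})$ there is a ladder $(x_{k}),(z_{k})$. If $F$ is compact, the same holds for infinite $c$-paths.
\item[(c)] If $F$ is compact and extendible, every infinite $c$-path has the form $(\alpha(c^{k}))_{k}$ for some network $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $x_{k} R_{\ell} z_{k} R_{c} z_{k+1}$, commutation provides $x_{k+1}$ with $x_{k} R_{c} x_{k+1} R_{\ell} z_{k+1}$.

(b) If the path ends at $x_{n}$, choose $z_{n}$ by seriality. Given $x_{k} R_{c} x_{k+1} R_{\ell} z_{k+1}$, commutation provides $z_{k}$ with $x_{k} R_{\ell} z_{k} R_{c} z_{k+1}$. For an infinite path in a compact frame, the requirements on $(z_{k})$ define closed subsets of $X^{\N}$, and we have just seen that any finitely many of them can be met.

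(c) Apply (E1) to $x_{n}$ and then (E2) $n$ times. This gives a network with $\alpha(c^{k}) = x_{k}$ for $k \leq n$. For each $n$ such networks form a closed subset of the compact space $X^{M}$. These sets decrease with $n$, so their intersection is nonempty. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:forest}]
We may assume that $G$ is a tree. Otherwise, add a new vertex, join it to one vertex of each component, and interpret it by the identity relation. The enlarged frame is compact, and any realization of it yields one of the original frame when the new map is forgotten.

By Lemma \ref{lem:ext}, it suffices to show that every compact frame $F$ over a tree is extendible. We use induction on $|A|$. If $|A| = 1$, networks are infinite paths and the claim follows from seriality. Otherwise, let $\ell$ be a leaf and $c$ its neighbour. Let $M' \subseteq M$ be the trace monoid of $G - \ell$, and let $F'$ be $F$ without $R_{\ell}$. By the inductive hypothesis, $F'$ is extendible.

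Call $u \in M$ a \emph{base} if $u \notin Md$ for all letters $d \neq \ell$. Every trace factors uniquely as $uv$ with $u$ a base and $v \in M'$: the factor $u$ must consist of the occurrences lying at or below an occurrence of $\ell$. So the \emph{blocks} $uM'$, for $u$ a base, partition $M$. Every edge not labelled $\ell$ stays inside a block.

Consider an $\ell$-edge $(w,w\ell)$, and write $w = tc^{k}$ with $t \notin Mc$. As $c$ is the only neighbour of $\ell$, the mirror image of (T) shows that $t\ell$ is a base; and $w\ell = t\ell c^{k}$. Conversely, every base $u \neq \varepsilon$ equals $t\ell$ for a unique $t$, and this $t$ is not in $Mc$. So the $\ell$-edges entering $uM'$ are exactly the \emph{rungs} $(tc^{k},uc^{k})$, for $k \geq 0$. They all start in the block containing $t$, whose base is shorter than $u$.

Hence $\alpha: M \to X$ is a network if and only if it respects all rungs and $v \mapsto \alpha(uv)$ is a network through $F'$ for every base $u$. We define networks block by block, in order of the length of the base. If $u = t\ell$ and the block of $t$ has been treated, Lemma \ref{lem:lad}(b) gives a $c$-path forming a ladder with $(\alpha(tc^{k}))_{k}$. Lemma \ref{lem:lad}(c), applied to $F'$, extends that path to suitable values on all of $uM'$. Call this \emph{filling the block freely}.

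For (E1), use (E1) for $F'$ on the block $M'$, and fill all other blocks freely.

For (E2), let $\beta$ be a network with $x R_{a} \beta(\varepsilon)$. Put $\alpha(aw) = \beta(w)$, which is well defined by cancellation. This respects all edges starting in $aM$, and we must extend it to $M$ with $\alpha(\varepsilon) = x$.

We begin with the block $M'$. If $a \neq \ell$, then $M' \cap aM = aM'$, and we apply (E2) for $F'$. If $a = \ell$, then $M' \cap aM = \emptyset$. In that case Lemma \ref{lem:lad}(a) gives a $c$-path from $x$ forming a ladder with $(\beta(c^{k}))_{k}$, and Lemma \ref{lem:lad}(c) extends this path to $M'$.

Now let $u = t\ell$ be a base. There are three cases.
\begin{itemize}
\item
\emph{The block $uM'$ is disjoint from $aM$.} Fill it freely.
\item
\emph{The base $u$ lies in $aM$.} Then $\alpha$ is already defined on the block, and only the rungs need checking. If $t \in aM$, they start in $aM$ and are respected. If $t \notin aM$, then by (T) we have $a = \ell$ and $t$ is a power of $c$. Since $t \notin Mc$, this means $t = \varepsilon$, and these rungs were dealt with when we treated $M'$.
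\item
\emph{The block meets $aM$, but $u \notin aM$.} By (T), every letter of $u$ is adjacent to $a$. Since $\ell$ occurs in $u$, we have $a = c$, and $uM' \cap cM = ucM'$. For $k \geq 1$ the trace $tc^{k}$ lies in $cM$, so all rungs but the first are respected. In particular,
$$\alpha(t) \; R_{c} \; \alpha(tc) \; R_{\ell} \; \alpha(uc).$$
By commutation there is a state $z$ with $\alpha(t) R_{\ell} z R_{c} \alpha(uc)$. Apply (E2) for $F'$ to $z$ and the network $v \mapsto \alpha(ucv)$. This extends $\alpha$ to the block with $\alpha(u) = z$, so the first rung is respected too.
\end{itemize}
The resulting map is a network with root $x$, and $f_{a}(\alpha) = \beta$. \qed
\end{proof}

\subsection{Infinite frames} \label{app:all}

\begin{proof}[of Theorem \ref{thm:all}]
Suppose that no vertex has two neighbours, and let $F$ be any $G$-frame. Then $M$ is the free product of the trace monoids $M_{j}$ of the components of $G$, each of which is $\N$ or $\N^{2}$. The reduct of $F$ to each component is extendible. For $\N$ this is clear. For $\N^{2}$, condition (E2) is Lemma \ref{lem:lad}(a). To obtain (E1), start from one state and add rows and columns alternately, using the finite case of Lemma \ref{lem:lad}(b).

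Every edge of $M$ lies within a set $uM_{j}$, where $u$ does not end in a letter of the $j$th component. Treat these sets in order of the length of $u$, having fixed the root. When $uM_{j}$ is reached, $u$ is its only member that has received a value, so (E1) for the $j$th component fills it. This proves (E1) for $F$. For (E2), suppose that $a$ lies in the $j$th component and that $\alpha$ is prescribed on $aM$. Then $M_{j} \cap aM = aM_{j}$, and we fill $M_{j}$ first, using (E2) for that component. Each of the other sets is contained in $aM$ or disjoint from it, and we fill the disjoint ones as before. Now Lemma \ref{lem:ext} gives a realization.

Conversely, suppose that $c$ has distinct neighbours $a$ and $b$. If $a \sim b$, Proposition \ref{pro:eight} applies. Otherwise, for $i \in \{0,1\}$ let $S_{i}$ be the set of infinite binary sequences that are eventually constant with value $i$, and let $X = \{0,1\} \cup S_{0} \cup S_{1}$. Let $R_{c}$ relate each bit to both bits, and each sequence to its shift. Let $R_{a}$ relate a bit to all sequences in $S_{0}$ beginning with that bit, and relate each sequence to itself. Define $R_{b}$ in the same way from $S_{1}$. Interpret all other letters by the identity.

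Both $R_{a}R_{c}$ and $R_{c}R_{a}$ relate each bit to exactly the members of $S_{0}$, and each sequence to its shift. The same holds for $b$ and $S_{1}$. So this is a countable $G$-frame. Suppose it has a realization, and choose $y$ with $h(y) = 0$. By Lemma \ref{lem:real}(b), $\alpha(w) = h(f_{w}(y))$ defines a network. The $k$th shift of $\alpha(a)$ is $\alpha(ac^{k}) = \alpha(c^{k}a)$, which begins with the bit $\alpha(c^{k})$. So $\alpha(a) = (\alpha(c^{k}))_{k}$, and likewise $\alpha(b) = (\alpha(c^{k}))_{k}$. This is impossible, since $\alpha(a) \in S_{0}$ and $\alpha(b) \in S_{1}$. \qed
\end{proof}

\subsection{Finite spaces and finite frames} \label{app:fin}

\begin{proof}[of Theorem \ref{thm:fmp}]
Let $\phi$ have depth $d$ and hold at a point of a model based on a $G$-space $Y$ with topology $\cT$. By (Seq), we may assume that only atomic programs occur in $\phi$. Let $\Sigma$ be its set of subformulas.

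Let $\cT_{0}$ be the topology generated by the sets $\val{\lnot\dia{a}\psi}$ with $\dia{a}\psi \in \Sigma$. Let $\cT_{k+1}$ be generated by $\cT_{0}$ and the sets $f_{a}(U)$ with $a \in A$ and $U \in \cT_{k}$. Each $\cT_{k}$ is finite, with a computable bound on its size. Since the maps are open, $\cT_{0} \subseteq \cT_{k} \subseteq \cT$.

For $k \leq d$, write $y \equiv_{k} z$ if, for every word $w$ of length at most $d-k$ (including the empty word), the points $f_{w}(y)$ and $f_{w}(z)$ satisfy the same members of $\Sigma$ and lie in the same members of $\cT_{k+|w|}$. Let $Y_{k}$ be the set of classes $[y]_{k}$. Every member of $\cT_{k}$ is a union of classes, so $\cT_{k}$ induces a topology on $Y_{k}$. Let $Y'$ be the topological sum of $Y_{0}, \ldots, Y_{d}$ and a single point $*$. Its size is computably bounded. Define
$$f'_{a}([y]_{k}) = [f_{a}(y)]_{k+1} \quad (k < d), \qquad f'_{a}([y]_{d}) = f'_{a}(*) = *.$$
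These maps are well defined by the definition of $\equiv_{k}$, and they commute along $G$. They are open because $\{*\}$ is open and $U \in \cT_{k}$ implies $f_{a}(U) \in \cT_{k+1}$. So $Y'$ is a $G$-space. Make a variable in $\Sigma$ true at $[y]_{k}$ if and only if it is true at $y$.

We claim that $[y]_{k}$ and $y$ agree on each member of $\Sigma$ of depth at most $d-k$. The proof is by induction on formulas, and only the case $\dia{a}\psi$ needs attention. Here $k < d$. Put $B = f_{a}^{-1}(\val{\psi})$. By the inductive hypothesis, $f'_{a}([y]_{k}) \models \psi$ if and only if $y \in B$. So $[y]_{k} \models \dia{a}\psi$ if and only if $y$ lies in the $\cT_{k}$-closure of $B$. That closure contains the $\cT$-closure $\val{\dia{a}\psi}$ because $\cT_{k} \subseteq \cT$. It is also contained in $\val{\dia{a}\psi}$, because this set is $\cT_{0}$-closed. This proves the claim, and taking $k = 0$ shows that $\phi$ is satisfiable in $Y'$. \qed
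\end{proof}

\begin{proof}[of Proposition \ref{pro:frames}]
One direction is Lemma \ref{lem:real}(c). For the other we use a Jankov--Fine style description of the frame. Suppose that the finite $G$-frame $F$ validates $\HG$. Take a variable $p_{x}$ for each $x \in X$, and let $\Delta$ say that exactly one $p_{x}$ holds and that
$$\dia{a}p_{z} \leftrightarrow \bigvee \{p_{x} : x R_{a} z\} \qquad \textrm{for all $a \in A$ and $z \in X$.}$$
Fix $x \in X$. The set $\Phi_{x} = \{p_{x}, \Delta\} \cup \{[\pi]\Delta : \pi \textrm{ a program}\}$ is satisfiable in $F$. So each finite subset of it is satisfiable in a $G$-space, and by Theorem \ref{thm:fmp} in a finite one.

The open sets of a finite space are the upward closed sets of a preorder $\leq$. For any topology of upward closed sets, $f_{a}$ is open if and only if, whenever $f_{a}(y) \leq z$, there is $y' \geq y$ with $f_{a}(y') = z$. Moreover, $y \models \dia{\pi}\psi$ if and only if $f_{\pi}(y') \models \psi$ for some $y' \geq y$. These conditions are first-order, as is commutation. By the compactness theorem, $\Phi_{x}$ holds at a point $y$ of a model based on a preordered $G$-space.

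Let $U = \{y' : y \leq y'\}$, and let $Z$ be the union of the sets $f_{\pi}(U)$ over all programs $\pi$. Then $Z$ is open and closed under every $f_{a}$, so it is a $G$-space and truth at its points is unchanged by restriction. All its points satisfy $\Delta$. Let $h$ send each point of $Z$ to the unique state whose variable is true there. Then $\Delta$ gives (\ref{eq:real}) on $Z$ for singletons $S$, and hence for all $S$, since $X$ is finite.

Form the topological sum of $Z$ and a disjoint copy $U'$ of $U$ with the indiscrete topology. Let $f_{a}$ map $U'$ into $Z$ as it maps $U$, and let $h$ take the value $x$ on $U'$. The result is a $G$-space. Since $y \models p_{x} \land \Delta$, we have $h(f_{a}(U)) = R_{a}(x)$, so (\ref{eq:real}) holds at the points of $U'$ as well. The sum of these spaces over all $x \in X$ is a realization of $F$. \qed
\end{proof}

\subsection{Layered frames and tilings} \label{app:til}

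\begin{proof}[of Lemma \ref{lem:full}]
Let $Y$ be the set of patterns on $\Z^{3}$, and let $h(\gamma) = \gamma(0)$. The shifts $T_{i}(\gamma)(u) = \gamma(u+e_{i})$ are commuting bijections of $Y$. Put $f_{a} = T_{i}$ when $a$ is interpreted by $Q_{i}$. The constant maps with values $\src$ and $\snk$ are patterns. Together with fullness and translation, this shows that $h$ is surjective.

Let $C = \{u \in \Z^{3} : u_{1},u_{2},u_{3} \leq 0\}$. Place two patterns in the same cell if they agree on $C$, and give $Y$ the topology generated by the cells. The image of a cell under $T_{i}$ consists of all patterns with certain prescribed values on $C - e_{i}$. Since $C - e_{i} \subseteq C$, this image is a union of cells. So $Y$ is a $G$-space.

It remains to check (\ref{eq:cell}). One inclusion holds by the definition of a pattern. For the other, let $\gamma \in Y$ and $\gamma(0) \, Q_{i} \, z$. We need a pattern $\delta$ in the cell of $\gamma$ with $\delta(e_{i}) = z$. If $\gamma(0) \in X_{2} \cup \{\snk\}$, then $z = \snk$ and we take $\delta = \gamma$.

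Otherwise $\gamma(0) \in \{\src\} \cup X_{1}$. The only predecessor of such a state is $\src$, so any pattern $\delta$ with $\delta(0) = \gamma(0)$ equals $\src$ on $C \setminus \{0\}$ and lies in the cell of $\gamma$. It therefore suffices to find any pattern with $\delta(0) = \gamma(0)$ and $\delta(e_{i}) = z$. If $\gamma(0) \in X_{1}$, fullness provides one. If $\gamma(0) = \src$, translate a pattern taking the value $z$ so that this value occurs at $e_{i}$. As $z \in \{\src\} \cup X_{1}$, its value at $0$ is then $\src$. \qed
\end{proof}

\begin{proof}[of Lemma \ref{lem:tile}]
(a) Let $g$ be a tiling. Let $D_{0}$ consist of the tiles, the horizontal pairs and the vertical pairs that occur in $g$. This subsystem is trim. Writing $|u| = u_{1} + u_{2} + u_{3}$, define
$$\gamma(u) = \left\{ \begin{array}{ll}
\src & \textrm{if $|u| < 0$}\\
g(u_{1},u_{2}) & \textrm{if $|u| = 0$}\\
g(u_{1},u_{2})' \quad & \textrm{if $|u| = 1$}\\
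\snk & \textrm{if $|u| > 1$.}
\end{array} \right.$$
This is a pattern for $F_{D_{0}}$, and its translates witness fullness.

(b) Write the cycle as $a \sim b \sim c_{1} \sim \cdots \sim c_{m} \sim a$, where $m \geq 1$, so that $R_{a} = Q_{1}$, $R_{b} = Q_{2}$ and $R_{c_{j}} = Q_{3}$ for every $j$. Let $h: Y \to X$ be a realization of $F_{D}$. Fix $x \in W$ and $N \geq 1$, and put $\pi = c_{1}^{N}$. Since $\src \, R_{\pi} \, x$ and $h$ is surjective, Lemma \ref{lem:real}(a) shows that $f_{\pi}^{-1}(h^{-1}(x))$ has nonempty closure. Choose a point $y$ in this set. By Lemma \ref{lem:real}(b), $\alpha(w) = h(f_{w}(y))$ is a network with $\alpha(c_{1}^{N}) = x$.

We first show that
$$\alpha(wc_{j}) = \alpha(wc_{j+1}) \qquad (w \in M, \; 1 \leq j < m).$$
Both states are $Q_{3}$-successors of $\alpha(w)$, and both have $\alpha(wc_{j}c_{j+1})$ as a $Q_{3}$-successor. In $F_{D}$, every state other than $\src$ has exactly one $Q_{3}$-successor, while distinct $Q_{3}$-successors of $\src$ have no $Q_{3}$-successor in common. In either case the two states coincide.

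Since $c_{j}$ and $c_{j+1}$ commute, we can apply this equation to exchange one letter at a time, obtaining $\alpha(wc_{j}^{k}) = \alpha(wc_{j+1}^{k})$ for all $k$. So we may define, on $\N^{3}$,
$$\gamma(i,j,k) = \alpha(a^{i}b^{j}c_{1}^{k}) = \alpha(a^{i}b^{j}c_{m}^{k}).$$
The first expression shows that $\gamma$ respects $Q_{3}$, and also $Q_{2}$, because $b \sim c_{1}$. The second shows that it respects $Q_{1}$, because $a \sim b$ and $a \sim c_{m}$. Thus $\gamma$ is a pattern on $\N^{3}$ with $\gamma(0,0,N) \in X_{1}$.

If $u \in \N^{3}$ and $\gamma(u+e_{i}) \in X_{1}$, then $\gamma(u+e_{i}+e_{j}) \in X_{2}$, and so $\gamma(u+e_{j}) \in X_{1}$. It follows that $\gamma(u) \in X_{1} = W$ for all $u \in \N^{3}$ with $|u| = N$. For $i,j \geq 0$ with $i + j \leq N$, put $g(i,j) = \gamma(i,j,N-i-j)$.

Suppose that $i + j < N$. The state $\gamma(i+1,j,N-i-j)$ is a $Q_{3}$-successor of $g(i+1,j)$, so it equals $g(i+1,j)'$. It is also a $Q_{1}$-successor of $g(i,j)$. Hence $g(i,j) \, H \, g(i+1,j)$, and in the same way $g(i,j) \, V \, g(i,j+1)$. As $N$ was arbitrary, $D$ tiles arbitrarily large squares. By K\"{o}nig's lemma it tiles the plane. \qed
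\end{proof}

\end{document}
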